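\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\uh}{\mathbin{\upharpoonright}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pf}{\mathrm{P}_{\!f}}
\newcommand{\Ef}{\mathrm{E}_f}

\begin{document}

\title{Energy randomness via a greedy construction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Miller and Rute proved that, for computable $s\in(0,1)$, a sequence $X\in2^\omega$ is Martin-L\"of random for some measure of finite Riesz $s$-energy exactly when $\sum_{n\in\omega}2^{sn-\KM(X\uh n)}$ converges, where $\KM$ is a priori complexity. We give a short proof of this theorem and of its general form, in which $2^{sn}$ is replaced by a computable function $f(n)\geq0$ such that $\sum_{n\in\omega}f(n)2^{-n}$ is a finite computable real. A greedy rule and a one-line energy estimate take the place of their analysis of capacity and dynamic weight.
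\end{abstract}

\maketitle

%%%%%%%%
\section{Introduction}
%%%%%%%%

Martin-L\"of randomness makes sense for arbitrary measures on $2^\omega$, so one can grade a sequence by how well spread out a measure that makes it random can be. Potential theory supplies a natural scale. For $0<s<1$, the Riesz $s$-energy of a measure $\mu$ is
\[
\iint\rho(X,Y)^{-s}\;d\mu(Y)d\mu(X),
\]
where $\rho$ is the usual metric on $2^\omega$. A sequence is \emph{$s$-energy random} if it is random for some measure, possibly noncomputable, for which this integral is finite.

The notion is due to Diamondstone and Kjos-Hanssen \cite{DK}. They proved that every $\log_2(3/2)$-energy random sequence lies in a Martin-L\"of random closed set. Energy estimates also appear in the work of Allen, Bienvenu, and Slaman \cite{ABS}, who asked for a description of the zeros of Martin-L\"of random Brownian motion in terms of complexity. Miller and Rute found such a description for energy randomness, using a priori complexity $\KM$.

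\begin{thm}[Miller and Rute \cite{MR}]\label{thm:s}
For computable $s\in(0,1)$, the $s$-energy random sequences are exactly the $X\in2^\omega$ such that
\[
\sum_{n\in\omega}2^{sn-\KM(X\uh n)}<\infty.
\]
\end{thm}

They derived this from a theorem about general weights $f(n)$ in place of $2^{sn}$ \cite[Theorem~6.1]{MR}. There $f$ is computable, $\sum_{n\in\omega}f(n)2^{-n}$ is a finite computable real, and $f$ satisfies a regularity condition called amicability. The purpose of this paper is to give a simpler proof of the general theorem. It appears below as Theorem~\ref{thm:main}, under the first two assumptions only.

The hard direction requires a left-c.e.\ measure of small mass whose potential is at least $1$ on a given small $\Sigma^0_1$-class. Miller and Rute, whose proof is the only earlier one we know of, obtain it in Sections~4 and~5 of \cite{MR}. They establish a recursion for capacity over subtrees, construct optimal measures for clopen sets, deduce a dual formula for the capacity of open sets, and characterize energy randomness by capacity tests. They then define a dynamic weight on enumerations and run two inductions on the tree, one bounding the mass and one bounding the potential.

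We use none of these results. Instead, as each cylinder of the class is enumerated, we put on it just enough mass to bring the potential there up to $1$. The potential bound then holds by construction. For the mass bound, the symmetry of the kernel shows that the energy of the resulting measure is at most twice its mass. But on a small class, every measure has energy at least a large multiple of the \emph{square} of its mass. So the mass is small.

Several ingredients come from earlier work. The plan of summing left-c.e.\ measures of large potential, each built by spreading mass uniformly over enumerated cylinders, is that of \cite{MR}, and so is the easy direction (Proposition~\ref{prop:easy}). Intersecting tests over a compact class of measures (Lemma~\ref{lem:cover}) is an idea of Levin \cite{Levin}; see \cite[Section~5.3]{BGHRS}, and compare \cite{Reimann} and \cite[Theorem~4.8]{MR}. Our greedy rule amounts to one pass of the projected Gauss--Seidel iteration for quadratic programming, which goes back to Hildreth \cite{Hildreth}. Bounding a symmetric double sum by twice its time-ordered half is a familiar step in hitting estimates \cite[Theorem~2.2]{BPP} and in the study of greedy point sequences \cite[Lemma~6.1]{Pausinger}. The contribution here is Lemma~\ref{lem:greedy}, which uses this rule and this bound to remove the need for any theory of capacity.

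%%%%%%%%
\section{Effective randomness}
%%%%%%%%

Our notation follows \cite{MR}. The empty string is $\lambda$, and $[\sigma]$ is the cylinder of sequences extending $\sigma\in2^{<\omega}$. Measures are finite Borel measures on $2^\omega$. The \emph{mass} of $\mu$ is $\mu[\lambda]$, and $\mu$ is \emph{concentrated} on $V$ if $\mu(V)=\mu[\lambda]$. A measure is \emph{left-c.e.}\ if the reals $\mu[\sigma]$ are left-c.e.\ uniformly in $\sigma$.

We write $\M$ for the universal left-c.e.\ semimeasure, so that $\KM=-\log_2\M$. Besides the fact that $\M$ is left-c.e., we need two standard properties: $\sum_{\sigma\in S}\M(\sigma)\leq1$ for every prefix-free set $S$, and for every left-c.e.\ measure $\mu$ there is a $c>0$ with $\M(\sigma)\geq c\mu[\sigma]$ for all $\sigma$.

An oracle $A\in2^\omega$ \emph{computes} $\mu$ if it computes $\mu[\sigma]$ uniformly in $\sigma$.

\begin{defn}
A \emph{$\mu$-test} is a sequence $\{U_n\}_{n\in\omega}$ with $\mu(U_n)\leq2^{-n}$ that is uniformly $\Sigma^0_1[A]$ for every $A$ computing $\mu$. We call $X$ \emph{$\mu$-random} if $X\notin\bigcap_{n\in\omega}U_n$ for every $\mu$-test.
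\end{defn}

See Day and Miller \cite{DM} for other ways to treat a measure as an oracle. The next lemma is the usual construction of a universal test, carried out for all probability measures at once.

\begin{lem}\label{lem:universal}
To each $A\in2^\omega$ we can assign a probability measure $\mu_A$ and a class $W^A\subseteq2^\omega$ so that the following hold.
\begin{enumerate}
\item Every probability measure is $\mu_A$ for some $A$.
\item Uniformly in $A$, the oracle $A$ computes $\mu_A$ and $W^A$ is $\Sigma^0_1[A]$.
\item $\mu_A(W^A)\leq1/2$, and every $X\notin W^A$ is $\mu_A$-random.
\end{enumerate}
\end{lem}
\begin{proof}
Read the columns of $A$ as binary expansions of reals $p_\sigma\in[0,1]$, one for each string $\sigma$. Put $\mu_A[\lambda]=1$, $\mu_A[\sigma0]=p_\sigma\mu_A[\sigma]$, and $\mu_A[\sigma1]=(1-p_\sigma)\mu_A[\sigma]$. Every probability measure arises in this way.

List all uniformly $\Sigma^0_1[A]$ sequences in the standard way. Write component $e+3$ of the $e$th sequence as an increasing union of clopen sets $C^A_{e,t}$, $t\in\omega$, computed uniformly from $A$. Let
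\[
W^A=\bigcup\,\{C^A_{e,t}\colon e,t\in\omega\text{ and }\mu_A(C^A_{e,t})<2^{-e-2}\}.
\]
This class is $\Sigma^0_1[A]$ uniformly in $A$, and $\mu_A(W^A)\leq\sum_{e\in\omega}2^{-e-2}=1/2$. If the $e$th sequence is a $\mu_A$-test, then no $C^A_{e,t}$ is discarded, so $W^A$ contains a component of the test.
\end{proof}

%%%%%%%%
\section{Energy randomness}
%%%%%%%%

Throughout, $f\colon\omega\to[0,\infty)$ is a computable function and $|f|=\sum_{n\in\omega}f(n)2^{-n}$.

\begin{defn}[\cite{MR}]
The \emph{$f$-potential} and \emph{$f$-energy} of a measure $\mu$ are
\[
\Pf\mu(X)=\sum_{n\in\omega}f(n)\mu[X\uh n]\qquad\text{and}\qquad\Ef(\mu)=\int\Pf\mu\;d\mu.
\]
A sequence is \emph{$f$-energy random} if it is $\mu$-random for some $\mu$ with $\Ef(\mu)<\infty$.
\end{defn}

Integrating term by term gives
\begin{equation}\label{eq:energy}
\Ef(\mu)=\sum_{\sigma\in2^{<\omega}}f(|\sigma|)\mu[\sigma]^2.
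\end{equation}

One direction of the characterization needs only a single test.

\begin{prop}[{\cite[Corollary~3.6]{MR}}]\label{prop:easy}
If $f$ is computable and $X$ is $f$-energy random, then $\sum_{n\in\omega}f(n)\M(X\uh n)<\infty$.
\end{prop}
\begin{proof}
Let $X$ be $\mu$-random, and let $c>\Ef(\mu)$ be an integer. Put
\[
U_k=\{Y\colon\Pf\mu(Y)>c2^{k+1}\}\cup\{Y\colon(\exists n)\;\M(Y\uh n)>2^{k+1}\mu[Y\uh n]\}.
\]
Any oracle computing $\mu$ enumerates these classes uniformly. The first set in the union has $\mu$-measure at most $2^{-k-1}$ by Markov's inequality. So does the second, as we see by summing over the minimal strings $\sigma$ with $\M(\sigma)>2^{k+1}\mu[\sigma]$, which form a prefix-free set. Hence $\{U_k\}_{k\in\omega}$ is a $\mu$-test, and $X\notin U_k$ for some $k$. For this $k$,
\[
\sum_{n\in\omega}f(n)\M(X\uh n)\leq2^{k+1}\Pf\mu(X)\leq c4^{k+1}.\qedhere
\]
\end{proof}

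%%%%%%%%
\subsection*{The Riesz kernel}
%%%%%%%%

Let $\ell(X,Y)\leq\infty$ be the length of the longest common prefix of $X$ and $Y$, so that $\rho(X,Y)=2^{-\ell(X,Y)}$. Since $Y\in[X\uh n]$ exactly when $n\leq\ell(X,Y)$,
\begin{equation}\label{eq:kernel}
\Pf\mu(X)=\int\sum_{n\leq\ell(X,Y)}f(n)\;d\mu(Y).
\end{equation}
If $s>0$, then $2^{s\ell}\leq\sum_{n\leq\ell}2^{sn}\leq2^{s\ell}/(1-2^{-s})$. So for $f(n)=2^{sn}$, the $f$-energy and the Riesz $s$-energy agree up to a constant factor, and $f$-energy randomness is $s$-energy randomness.

%%%%%%%%
\section{Classes that force large energy}
%%%%%%%%

For the converse, we first cover the sequences that are not $f$-energy random by classes that carry no probability measure of small energy.

\begin{lem}\label{lem:cover}
Assume that $f$ is computable. There are uniformly $\Sigma^0_1$ classes $V_k$, $k\in\omega$, with the following properties.
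\begin{enumerate}
\item\label{it:cover} If $X$ is not $f$-energy random, then $X\in V_k$.
\item\label{it:large} If $\nu$ is concentrated on $V_k$, then $\Ef(\nu)\geq2^k\nu[\lambda]^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let
\[
V_k=\bigcap\,\{W^A\colon\Ef(\mu_A)\leq2^k\},
\]
where the empty intersection is $2^\omega$. The complement of $V_k$ is the projection of
\[
Q_k=\{(A,X)\colon\Ef(\mu_A)\leq2^k\text{ and }X\notin W^A\}.
\]
By \eqref{eq:energy} and Lemma~\ref{lem:universal}, $Q_k$ is a $\Pi^0_1$ subclass of $2^\omega\times2^\omega$, uniformly in $k$. By compactness, $V_k$ is open, and the condition that $Q_k$ misses $2^\omega\times[\sigma]$ is c.e.\ in $k$ and $\sigma$. This condition says that $[\sigma]\subseteq V_k$, so the $V_k$ are uniformly $\Sigma^0_1$.

If $X\notin V_k$, then $X$ is $\mu_A$-random for some $A$ with $\Ef(\mu_A)\leq2^k$. This proves \eqref{it:cover}. For \eqref{it:large}, we may assume that $\nu\neq0$ and rescale it to a probability measure, say $\nu=\mu_A$. If $\Ef(\nu)\leq2^k$, then $V_k\subseteq W^A$ and so $\nu(V_k)\leq1/2$, which is a contradiction.
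\end{proof}

%%%%%%%%
\section{How much mass is needed?}
%%%%%%%%

We come to the main step. On a class that forces large energy, a little mass is enough to produce potential $1$, even if the class is revealed one cylinder at a time and mass can never be moved.

\begin{lem}\label{lem:greedy}
Assume that $f$ is computable and that $|f|$ is a finite computable real. Let $V$ be a $\Sigma^0_1$-class, and let $r>0$ be such that $\Ef(\nu)\geq r\nu[\lambda]^2$ for every $\nu$ concentrated on $V$. Then, uniformly in an index for $V$, we can find a left-c.e.\ measure $\mu$ such that
\[
\mu[\lambda]\leq2/r\qquad\text{and}\qquad(\forall X\in V)\;\Pf\mu(X)\geq1.
\]
\end{lem}
\begin{proof}
Effectively enumerate $V$ as a union of pairwise disjoint cylinders $[\sigma_0],[\sigma_1],\dots$; the list may be finite or empty. Let $u_i$ be the uniform probability measure on $[\sigma_i]$. The potential $\Pf u_j$ takes a constant value $g_{ij}\geq0$ on $[\sigma_i]$. Indeed, if $i\neq j$ and the longest common prefix of $\sigma_i$ and $\sigma_j$ has length $\ell$, then \eqref{eq:kernel} gives
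\[
g_{ij}=\sum_{n\leq\ell}f(n)=g_{ji},
\]
while the definition of $\Pf$ gives
\begin{equation}\label{eq:diagonal}
g_{ii}=\sum_{n<|\sigma_i|}f(n)+2^{|\sigma_i|}\sum_{n\geq|\sigma_i|}f(n)2^{-n}.
\end{equation}
As $f$ and $|f|$ are computable, we can compute $g_{ij}$ from $\sigma_i$ and $\sigma_j$. Also, $g_{ii}=\Ef(u_i)\geq r>0$.

When $\sigma_i$ appears, give it the least mass $a_i\geq0$ that makes the potential on $[\sigma_i]$ at least $1$. That is, let
\[
a_i=\frac1{g_{ii}}\max\Bigl\{0,\;1-\sum_{j<i}g_{ij}a_j\Bigr\},
\]
so that
\begin{equation}\label{eq:greedy}
\sum_{j\leq i}g_{ij}a_j\geq1,\quad\text{with equality whenever }a_i>0.
\end{equation}
We can compute the real $a_i$ from $\sigma_0,\dots,\sigma_i$, so the values of $\mu=\sum_ia_iu_i$ on cylinders are uniformly left-c.e. By \eqref{eq:greedy}, $\Pf\mu\geq1$ on each $[\sigma_i]$, hence on $V$.

To bound the mass, consider a finite partial sum $\nu=\sum_{i<t}a_iu_i$. It is concentrated on $V$ and has mass $m=\sum_{i<t}a_i$. Using the symmetry of $g_{ij}$ and then the equality in \eqref{eq:greedy},
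\[
rm^2\leq\Ef(\nu)=\sum_{i,j<t}a_ia_jg_{ij}\leq2\sum_{i<t}a_i\sum_{j\leq i}g_{ij}a_j=2\sum_{i<t}a_i=2m.
\]
So $m\leq2/r$ for every partial sum, and therefore $\mu[\lambda]\leq2/r$.
\end{proof}

%%%%%%%%
\section{The characterization of \texorpdfstring{$f$}{f}-energy randomness}
%%%%%%%%

\begin{thm}\label{thm:main}
Let $f\colon\omega\to[0,\infty)$ be computable, and assume that $|f|=\sum_{n\in\omega}f(n)2^{-n}$ is a finite computable real. Then $X\in2^\omega$ is $f$-energy random if and only if
\[
\sum_{n\in\omega}f(n)2^{-\KM(X\uh n)}<\infty.
\]
\end{thm}
\begin{proof}
Proposition~\ref{prop:easy} is the forward direction. For the converse, apply Lemma~\ref{lem:greedy} to the classes $V_k$ of Lemma~\ref{lem:cover}, with $r=2^k$. This yields uniformly left-c.e.\ measures $\nu_k$ with $\nu_k[\lambda]\leq2^{1-k}$ and $\Pf\nu_k\geq1$ on $V_k$. Their sum is a left-c.e.\ measure of mass at most $4$, so there is a $c>0$ with $\M(\sigma)\geq c\sum_{k\in\omega}\nu_k[\sigma]$ for all $\sigma$. If $X$ is not $f$-energy random, then it lies in every $V_k$, and
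\[
\sum_{n\in\omega}f(n)\M(X\uh n)\geq c\sum_{k\in\omega}\Pf\nu_k(X)=\infty.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:infinite}
As observed in \cite{MR}, the equivalence is trivial for computable $f$ with $|f|=\infty$. Since $\M$ dominates Lebesgue measure, the series diverges for every $X$, and by Proposition~\ref{prop:easy} no $X$ is $f$-energy random.
\end{rem}

\begin{rem}
The computability of $f$ is a standing assumption in \cite[Section~5]{MR}. The additional hypothesis of \cite[Theorem~6.1]{MR}, amicability, says that $f(k)\big/\sum_{n\in\omega}f(n+k+1)2^{-n}$ is bounded in $k$. It fails, for example, for the characteristic function of the powers of $2$. Its absence from Theorem~\ref{thm:main} is only a convenience, because it can also be removed by smoothing. For $f\neq0$, the function $h(n)=\sum_{m\leq n}2^{m-n}f(m)$ is amicable, as $h(n+1)\geq h(n)/2$, and $|h|=\frac43|f|$. For any nonincreasing sequence $x_n\geq0$, the sum $\sum_nh(n)x_n$ lies between $\sum_nf(n)x_n$ and twice that. So passing from $f$ to $h$ changes neither side of the equivalence.
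\end{rem}

%%%%%%%%
\section{Applications}
%%%%%%%%

We finish by recovering the remaining forms of the theorem stated in \cite{MR}.

%%%%%%%%
\subsection*{Riesz and logarithmic energy}
%%%%%%%%

Let $s\in(0,1)$ be computable and let $f(n)=2^{sn}$. Both $f$ and $|f|=1/(1-2^{s-1})$ are computable, and we saw after \eqref{eq:kernel} that $f$-energy randomness is $s$-energy randomness. Hence Theorem~\ref{thm:s} follows from Theorem~\ref{thm:main}.

For an integer $k\geq1$, the $\log^k$-energy is defined with the kernel $\ell(X,Y)^k$ in place of $\rho(X,Y)^{-s}$. Let $f(n)=n^{k-1}$, where $0^0=1$. Then $\ell^k/k\leq\sum_{n\leq\ell}f(n)\leq\ell^k+1$, so by \eqref{eq:kernel} the same measures have finite $\log^k$-energy and finite $f$-energy. Again $|f|$ is computable. Thus $X$ is random for a measure of finite $\log^k$-energy if and only if $\sum_{n\in\omega}n^{k-1}2^{-\KM(X\uh n)}<\infty$.

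%%%%%%%%
\subsection*{Larger alphabets}
%%%%%%%%

Potential, energy, randomness, and $\KM$ are defined in the same way over an alphabet with $b$ symbols.

\begin{thm}
Let $b\geq2$ be an integer, let $f\colon\omega\to[0,\infty)$ be computable, and assume that $\sum_{n\in\omega}f(n)b^{-n}$ is a finite computable real. Then $X\in b^\omega$ is $f$-energy random if and only if $\sum_{n\in\omega}f(n)2^{-\KM(X\uh n)}<\infty$.
\end{thm}
\begin{proof}
Two changes to the proof of Theorem~\ref{thm:main} are needed. In Lemma~\ref{lem:universal}, let $A$ supply $b-1$ reals in $[0,1]$ for each string $\sigma$. Each of the first $b-1$ children of $\sigma$ in turn receives the corresponding fraction of the part of $\mu_A[\sigma]$ not yet assigned, and the last child receives the rest. In \eqref{eq:diagonal}, replace the base $2$ by $b$.
\end{proof}

In particular, Theorem~\ref{thm:s} holds on $b^\omega$, with the metric $2^{-\ell(X,Y)}$, for computable $s\in(0,\log_2b)$. For computable $s\geq\log_2b$ both conditions always fail, as in Remark~\ref{rem:infinite}. The characterization for $\log^k$-energy carries over unchanged.

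\end{document}
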